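# Optimal Online Agnostic Boosting without Knowing the Advantages Through Coin Betting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online agnostic boosting combines $N$ weak learners, each guaranteed only a fraction $\gamma$ of the correlation of the best hypothesis, into a learner with small regret. Existing boosters must be given $\gamma$, and their bounds contain a term of order $T/(\gamma\sqrt N)$ over $T$ rounds, however accurate the best hypothesis is. In this paper, we determine the optimal value of this term and attain it without knowing $\gamma$. If the best hypothesis has error rate $\nu\le 1/4$ and $\gamma^2N\ge 8\ln(1/\nu)$, the optimal term has order $\nu T\sqrt{\ln(1/\nu)/(\gamma^2N)}$. The result extends to unequal advantages. For small $\gamma$ and large $\gamma^2N$, we also find the exact constant for every $\nu\in(0,1/2)$; the worst case is $0.138\ldots\,T/(\gamma\sqrt N)$. Our algorithms reduce boosting to betting on two coins per weak learner, and they have no parameters to tune.

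## 1 Introduction

Boosting turns inaccurate learning rules into an accurate one. Its online agnostic version, introduced by Brukhim et al. (2020), makes no assumption on the data: the examples arrive one at a time, and the best hypothesis may make any number $L$ of mistakes. Given $N$ weak learners with advantage $\gamma$ and additive regret $R=o(T)$, their booster makes at most
$$
L+O\left(\frac{T}{\gamma\sqrt N}\right)+\frac{R}{2\gamma}\tag{1}
$$
mistakes in expectation.

The middle term is the cost of using finitely many learners, and it is the only part of the regret that grows linearly in $T$. To our knowledge, it was not known whether this term is necessary, or whether it can shrink with $L$. Moreover, the booster divides the average vote by $\gamma$. Hence, it needs a quantity that is rarely available, and it cannot profit from learners that are better than the others.

In this paper we settle these questions with the idea that Orabona and Tommasi (2017) used to remove learning rates: treat each unknown parameter as a bet, and measure each gambler's time by the total absolute value of its coin outcomes. We first reduce boosting to a betting game (Section 4). This gives a parameter-free booster whose regret scales with $L$ (Section 5). We then change how the examples are weighted and obtain the exact leading constant (Section 6). Finally, we prove matching lower bounds, which hold even for boosters that know the advantages and the error rate of the best hypothesis (Section 7).

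## 2 Related Work

Online boosting was first analyzed in the realizable case (Chen et al., 2012). Beygelzimer et al. (2015) proved that $\Theta(\gamma^{-2}\ln(1/\varepsilon))$ learners are necessary and sufficient for error rate $\varepsilon$. They also gave an adaptive booster with a worse rate, later improved by Foster et al. (2018). Their lower bound on the error is exponentially small in $\gamma^2N$, so it does not explain the middle term of (1).

The agnostic booster of Brukhim et al. (2020) was extended to multiclass prediction (Raman and Tewari, 2022) and to convex losses (Hazan and Singh, 2021). These methods also take a common $\gamma$ as input and keep the term $T/(\gamma\sqrt N)$.

In the batch setting, agnostic boosting is closely tied to smooth boosting and hard-core sets (Holenstein, 2005; Barak et al., 2009; Kalai and Kanade, 2009; Feldman, 2010). The dependence on $\ln(1/\nu)$ in our first bound has its antecedent there. However, these algorithms can inspect the whole sample before choosing each distribution. Recent batch work concentrates on sample complexity (da Cunha et al., 2026).

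Coin betting is due to Orabona and Pál (2016). We use the data-dependent strategy COCOB of Orabona and Tommasi (2017); a similar potential appears in Luo and Schapire (2015). Our reduction is in the spirit of the one from approachability to online linear optimization (Abernethy et al., 2011). The weights of Section 5 are secant slopes of a potential, as in drifting games (Freund, 1995; Schapire, 2001), and the potential is that of MadaBoost (Domingo and Watanabe, 2000). Section 6 uses Stein's equation, which Zhang and Ramdas (2026) applied to online linear optimization.

## 3 Definitions

We write $x_+=\max(x,0)$, and $\operatorname{clip}$ for the projection onto $[0,1]$. The vector $\boldsymbol z_{-i}$ is $\boldsymbol z$ without coordinate $i$.

A sequence $(x_t,y_t)_{t\le T}$ with $y_t\in\{\pm1\}$ is fixed in advance. In round $t$, each weak learner $i\le N$ receives $x_t$ and predicts $h_{t,i}\in\{\pm1\}$. The booster sees $x_t$ and these predictions, and it outputs a possibly randomized label. It then observes $y_t$ and gives learner $i$ a label $\tilde y_{t,i}$ of its choice for $x_t$. The learners have independent internal randomness, and the booster accesses the hypothesis class $\mathcal H$ only through them.

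Following Brukhim et al. (2020), learner $i$ has *advantage* $\gamma_i\in[0,1]$ and *regret* $R\ge0$ if, for every $h\in\mathcal H$,
$$
\mathbb E\sum_{t=1}^T h_{t,i}\,\tilde y_{t,i}\ \ge\ \gamma_i\,\mathbb E\sum_{t=1}^T h(x_t)\,\tilde y_{t,i}-R .
$$
This must hold against every adversary that chooses each labeled example after seeing the learner's earlier predictions, but not its current one.

An *instance* consists of a sequence, a class, and $N$ such learners. We denote by $M$ the expected number of mistakes of the booster and by $L$ the number of mistakes of the best $h\in\mathcal H$. We assume that some $\gamma_i$ is positive and set
$$
z_{t,i}=y_th_{t,i},\qquad \Gamma=\sum_i\gamma_i^2,\qquad \bar\gamma=\frac{\Gamma}{\sum_i\gamma_i},\qquad \ell=\ln\big(2N(T+1)^{3/2}\big).
$$
For equal advantages, $\Gamma=\gamma^2N$ and $\bar\gamma=\gamma$.

Our boosters choose a *weight* $p_{t,i}\in[0,1]$ that does not depend on $h_{t,i}$. They set $\tilde y_{t,i}=y_t$ with probability $(1+p_{t,i})/2$, and $\tilde y_{t,i}=-y_t$ otherwise. The booster and the other learners then form a legal adversary for learner $i$. Since $p_{t,i}y_th(x_t)\ge p_{t,i}-2\cdot\mathbf 1\{h(x_t)\ne y_t\}$, we obtain
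$$
\mathbb E\sum_{t=1}^T p_{t,i}(\gamma_i-z_{t,i})\le 2\gamma_iL+R.\tag{2}
$$
Our upper bounds use no other property of the learners.

**Betting on a coin.** A gambler with initial money $\epsilon>0$ bets $w_t\ge0$ and then sees an outcome $g_t\in[-\Lambda,\Lambda]$. Define
$$
\operatorname{Wealth}_T=\epsilon+\sum_{t=1}^Tw_tg_t,\qquad \theta_T=\sum_{t=1}^Tg_t,\qquad G_T=\Lambda+\sum_{t=1}^T|g_t| .
$$
We use COCOB, with the truncation of Orabona and Pál (2016) to keep the bets non-negative. Starting from $(\tilde W,\tilde\theta,\tilde G)=(\epsilon,0,\Lambda)$, the gambler computes
$$
\tilde w_t=\frac{\tilde W}{\Lambda}\tanh\frac{\tilde\theta}{\tilde G+\Lambda}
$$
and bets $w_t=(\tilde w_t)_+$. It sets $\tilde g_t=g_t$ if $\tilde w_t>0$, and $\tilde g_t=(g_t)_+$ otherwise. It then adds $(\tilde w_t\tilde g_t,\tilde g_t,|\tilde g_t|)$ to $(\tilde W,\tilde\theta,\tilde G)$. On every sequence, this guarantees (Lemma 1)
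$$
\operatorname{Wealth}_T\ge\frac{\epsilon}{\sqrt{T+1}}\exp\left(\frac{(\theta_T)_+^2}{2\Lambda G_T}\right).\tag{3}
$$

## 4 Boosting through Coin Betting

We attach two numbers $b_i,c_i\ge0$ to learner $i$. Their sum $a_i=b_i+c_i$ is its voting weight, and $b_i/a_i$ is our guess of its advantage. Let
$$
\boldsymbol w=(\boldsymbol b,\boldsymbol c),\qquad B=\sum_ib_i,\qquad r=\|\boldsymbol a\|_2 .
$$

A *rule* specifies, for each $\boldsymbol w\ge0$, a randomized prediction based on the votes, and weights $p_i\in[0,1]$ that depend on $\boldsymbol z$ only through $\boldsymbol z_{-i}$. Let $m(\boldsymbol z)$ be its probability of a mistake. A convex function $\Psi:\mathbb R^{2N}\to\mathbb R$ is a *price* for the rule if, for all $\boldsymbol w\ge0$ and $\boldsymbol z\in\{\pm1\}^N$,
$$
m(\boldsymbol z)\le\Psi(\boldsymbol w)+\sum_{i=1}^Np_i\,(b_i-a_iz_i).\tag{4}
$$

The weights may depend on $\boldsymbol w$ in a complicated, non-convex way. This is harmless, because (2) holds for whichever weights were actually used. We can therefore freeze them. After running the rule with $\boldsymbol w_t$ in round $t$, define the convex function
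$$
F_t(\boldsymbol w)=\Psi(\boldsymbol w)+\sum_ip_{t,i}(b_i-a_iz_{t,i}).
$$

Let the coordinates of $\boldsymbol w_t$ be the bets of $2N$ gamblers, each with initial money $1/(2N)$. Their outcomes are the coordinates of some $\boldsymbol g_t\in-\partial F_t(\boldsymbol w_t)$, which we suppose to lie in $[-\Lambda,\Lambda]$. Write $m_t$ for the mistake probability in round $t$. By (4) and convexity, for every $\boldsymbol w\ge0$,
$$
\sum_tm_t\le\sum_tF_t(\boldsymbol w_t)\le\sum_tF_t(\boldsymbol w)+\sum_{j=1}^{2N}w_j\theta_{T,j}+1-\sum_{j=1}^{2N}\operatorname{Wealth}_{T,j}.\tag{5}
$$
All the wealths are positive. Taking $\boldsymbol w=\boldsymbol 0$ thus shows that each is at most $1+T\Psi(\boldsymbol 0)$, and (3) gives
$$
\theta_{T,j}\le\sqrt{2\Lambda G_{T,j}\ln\big(2N\sqrt{T+1}\,(1+T\Psi(\boldsymbol 0))\big)} .\tag{6}
$$
Now take any $\boldsymbol w\ge 0$ whose guesses are correct, that is, $b_i=\gamma_ia_i$. Combining (2), (5), and (6),
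$$
M\le T\Psi(\boldsymbol w)+2BL+\|\boldsymbol a\|_1\big(R+O(\sqrt{T\ell})\big)+1,\tag{7}
$$
where the hidden constant depends only on $\Lambda$ and $\Psi(\boldsymbol 0)$.

The gamblers thus compete with the best voting weights for the true advantages and the true $L$. It remains to find rules with a low price.

## 5 The CoinBoost Algorithm

Our first rule has price
$$
\Psi_1(\boldsymbol w)=\sup_{\xi\ge0}\ e^{-\xi^2/2}\left(\tfrac12-B+\xi r\right).
$$
Its weights come from the potential $H(y)=e^{y-1}$ for $y\le1$ and $H(y)=y$ for $y\ge1$. Algorithm 1 is the resulting booster. It uses $O(N)$ memory and $O(N)$ operations per round, in addition to those of the learners.

---

**Algorithm 1: CoinBoost**

Start $2N$ gamblers with $\epsilon=1/(2N)$ and $\Lambda=3$. In each round:

1. Read the bets $\boldsymbol b,\boldsymbol c$, and compute $\boldsymbol a$, $B$, and $r$.
2. If $r>0$, let $\xi$ be the positive root of $r\xi^2+(\frac12-B)\xi=r$, and let $\eta=\xi/r$. If $r=0$, let $\xi=\eta=0$.
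3. Set $q=e^{-\xi^2/2}$, $\boldsymbol v=q\eta\boldsymbol a$, and $Y_0=1-\xi^2/2$.
4. Get the votes $h_i$, and predict $+1$ with probability $\operatorname{clip}(\frac12+\sum_ia_ih_i)$.
5. Observe $y$ and set $z_i=yh_i$. For $i=1,\dots,N$:
   - Set $Y_i^{\pm}=Y_{i-1}+\eta(b_i\mp a_i)-\eta^2a_i^2/2$.
   - Set $p_i=\dfrac{H(Y_i^-)-H(Y_i^+)}{Y_i^--Y_i^+}$, or $p_i=H'(Y_{i-1})$ if $a_i=0$.
   - Give learner $i$ the label $y$ with probability $(1+p_i)/2$, and $-y$ otherwise.
   - Set $Y_i=Y_i^+$ if $z_i=1$, and $Y_i=Y_i^-$ otherwise.
   - Send the outcome $p_iz_i-v_i$ to the gambler of $c_i$.
   - Send the outcome $p_iz_i-v_i+q-p_i$ to the gambler of $b_i$.

---

**Theorem 1.** *On every instance, and simultaneously for all $\delta\in[0,1/2]$, CoinBoost guarantees*
$$
M-L\le 2\delta L+\frac{2T}{\sqrt\Gamma}e^{-\delta^2\Gamma/2}+\frac{2R+10\sqrt{\ell L}}{\bar\gamma}+\frac{64\,\ell}{\bar\gamma^2}.
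$$
*In particular, if $L>0$ and $\Gamma\ge8\ln(T/L)$, the first two terms can be replaced by*
$$
2L\,\frac{1+\sqrt{2\ln(T/L)}}{\sqrt\Gamma}.
$$

The proof is in Appendix A. It improves on the generic bound (7) by using the dependence of COCOB on $G_T$. When the booster is accurate, the weights are small and so are the coin outcomes. As a result, the cost of learning the parameters grows with $\sqrt L$ instead of $\sqrt T$.

The choice $\delta=0$ recovers the linear term of (1), with $\gamma^2N$ replaced by $\Gamma$ and with no knowledge of the advantages. The gain is largest when $L=\nu T$ for a small $\nu$. To reach asymptotic error rate $\nu+\varepsilon$, with $\varepsilon\le\nu\le1/4$, it is enough to use
$$
N=O\left(\frac{\nu^2\ln(1/\nu)}{\gamma^2\varepsilon^2}\right)
$$
learners, whereas (1) asks for order $1/(\gamma^2\varepsilon^2)$. For example, error rate $1.01\nu$ now takes $O(\gamma^{-2}\ln(1/\nu))$ learners instead of $O(\gamma^{-2}\nu^{-2})$.

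## 6 Leave-One-Out Weights and Coin Betting

In CoinBoost, the weight of learner $i$ depends only on the votes of the learners before it. The protocol allows it to depend on all the other votes. We now use this freedom to obtain the optimal constant.

Let $Z$ be a standard Gaussian, with density $\varphi$ and tail $\bar\Phi(k)=\Pr(Z>k)$. For $k\in\mathbb R$ and $\nu\in(0,1/2)$, define
$$
\psi(k)=\mathbb E(Z-k)_+,\qquad J(\nu)=\min_{k\in\mathbb R}\ \big\{(1-\nu)\psi(k)+\nu k\big\}.
$$
Since $\psi(k)=\varphi(k)-k\bar\Phi(k)$ and $\psi'=-\bar\Phi$, we have
$$
J(\nu)=(1-\nu)\varphi(k_\nu),\qquad\text{where }\ \bar\Phi(k_\nu)=\frac{\nu}{1-\nu}.
$$

Let $\Delta=r+|1-2B|$. Let $\operatorname{hub}(x)$ equal $x^2$ on $[0,1]$ and $2x-1$ for $x\ge1$. In Appendix B we give an explicit rule with price
$$
\Psi_2(\boldsymbol w)=\underbrace{\sup_{0<\nu<1/2}\big\{\nu(1-2B)+rJ(\nu)\big\}}_{\Psi_0(\boldsymbol w)}+32\big(\operatorname{hub}(\Delta)+\|\boldsymbol a\|_\infty+\|\boldsymbol b\|_2\big).
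$$
Its weight $p_i$ is a solution of Stein's equation, evaluated at the weighted vote of all the learners except $i$. The function $\Psi_2$ is convex, and the resulting coin outcomes are bounded by $\Lambda=260$. We call CoinBoost-LOO the booster obtained from this rule by the reduction of Section 4.

**Theorem 2.** *There is a universal constant $C$ such that, on every instance and simultaneously for all $k\in\mathbb R$, CoinBoost-LOO guarantees*
$$
M-L\le\frac{(T-L)\psi(k)+Lk}{2\sqrt\Gamma}+CT\left(\frac{\max_i\gamma_i}{\sqrt\Gamma}+\frac{1+k^2}{\Gamma}\right)+C\,\frac{R+\sqrt{T\ell}}{\bar\gamma}.
$$

For $L=\nu T$ and $k=k_\nu$, the first term is $J(\nu)T/(2\sqrt\Gamma)$. The second term is of lower order when the advantages are small and $\Gamma$ is large.

We can also take $k=k^*$, where $k^*=0.276\ldots$ is the solution of $\psi(k)=k$. The first term is then $k^*T/(2\sqrt\Gamma)$ for every value of $L$.

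## 7 Lower Bounds and Future Work

The lower bounds apply to every booster in the protocol of Section 3. The booster may know $T$, $\nu$, and the advantages. It may also choose each label $\tilde y_{t,i}$ after looking at all the votes, including $h_{t,i}$. The proofs are in Appendix C.

**The optimal order.** The first bound holds for arbitrary advantages up to $1/2$ and for every horizon.

**Theorem 3.** *Let $\gamma_i\le1/2$ for all $i$, and let $0<\nu\le1/4$. For every booster and every $T$, there is an instance with $R\le2+\sqrt{8T\ln(NT)}$ and $|L-\nu T|\le\sqrt{T\ln(2T)}$ on which*
$$
M\ge\nu T+\nu T\min\left\{\frac14,\ \frac1{16}\sqrt{\frac{\ln(1/\nu)}{\Gamma}}\right\}-2 .
$$
*If the advantages are equal, the learners are independent copies of one algorithm.*

**The optimal constant.** The second bound uses $N$ different learners with a common advantage.

**Theorem 4.** *Fix $\nu\in(0,1/2)$ and $\varepsilon>0$. Let all the advantages equal $\gamma$, with $\gamma$ small enough and $\gamma^2N$ large enough. For every booster and every $T$, there is an instance with $R\le4T^{3/4}$ and $|L-\nu T|\le\sqrt{T\ln(2T)}$ on which*
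$$
M\ge\nu T+(1-\varepsilon)\frac{J(\nu)\,T}{2\gamma\sqrt N}-6NT^{3/4}.
$$

**Summary and future work.** Fix the advantages. Consider families of instances, one for each horizon, with $R=o(T)$ and $L/T\to\nu$. Let $\rho(\nu)$ be the infimum over boosters of the worst-case value of $\limsup_T (M-L)/T$.

Theorems 1 and 3 give
$$
\rho(\nu)=\Theta\left(\nu\sqrt{\frac{\ln(1/\nu)}{\sum_i\gamma_i^2}}\right)\qquad\text{for }\ \nu\le\tfrac14,\quad \max_i\gamma_i\le\tfrac12,\quad \Gamma\ge8\ln\tfrac1\nu .
$$
For equal advantages and fixed $\nu\in(0,1/2)$, Theorems 2 and 4 give
$$
\rho(\nu)=(1+o(1))\,\frac{J(\nu)}{2\gamma\sqrt N}\qquad\text{as }\gamma\to0\text{ and }\gamma^2N\to\infty .
$$
At the error rate with $k_\nu=k^*$, which is about $0.281$, we have $J(\nu)=k^*$. Hence, the optimal constant in the middle term of (1) is $k^*/2=0.138\ldots$ in this limit. In all these cases, knowing the advantages does not improve the stated rate.

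We leave open the exact constant for unequal advantages and for identical copies of one learner. It would also be interesting to determine the optimal sublinear terms, and to find low-price rules for multiclass prediction.

## Appendix A: Proof of Theorem 1

We begin with two lemmas. The first is the wealth bound of Orabona and Tommasi (2017), whose argument we include for completeness.

**Lemma 1.** *The gambler of Section 3 satisfies (3).*

*Proof.* By scaling, assume $\Lambda=1$. Fix the current state $(\tilde\theta,\tilde G)$ and let $s=\tilde\theta/(\tilde G+1)$. The function
$$
\phi(x)=\frac{(\tilde\theta+x)^2}{2(\tilde G+|x|)}-\ln(1+x\tanh s)
$$
is convex on $[-1,0]$ and on $[0,1]$. Using $\ln(1\pm\tanh s)=\pm s-\ln\cosh s$ and $\ln\cosh s\le s^2/2$, we get
$$
\phi(\pm1)=\frac{\tilde\theta^2+1}{2(\tilde G+1)}+\ln\cosh s\le\phi(0)+\frac1{2(\tilde G+1)}.
$$
Hence, for $|x|\le1$,
$$
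\phi(x)-\phi(0)\le\frac{|x|}{2(\tilde G+1)}\le\frac12\ln\frac{\tilde G+|x|}{\tilde G}.
$$
Each round multiplies $\tilde W$ by $1+\tilde g_t\tanh s$. Summing over the rounds therefore gives
$$
\tilde W_T\ge\epsilon\,\tilde G_T^{-1/2}\exp\big(\tilde\theta_T^2/(2\tilde G_T)\big).
$$
Finally, $w_tg_t\ge\tilde w_t\tilde g_t$, $\tilde g_t\ge g_t$, and $|\tilde g_t|\le|g_t|$. So $\operatorname{Wealth}_T\ge\tilde W_T$, $\tilde\theta_T\ge\theta_T$, and $\tilde G_T\le G_T\le T+1$. ∎

**Lemma 2.** *The rule in Algorithm 1 has price $\Psi_1$. The outcomes sent to the gamblers lie in $[-3,3]$ and form a vector $\boldsymbol g_t\in-\partial F_t(\boldsymbol w_t)$. Moreover,*
$$
F_t(\boldsymbol w_t)=q_t/2-\langle\boldsymbol g_t,\boldsymbol w_t\rangle .
$$

*Proof.* We drop the index $t$. The function $H$ is non-decreasing and 1-Lipschitz, so $p_i\in[0,1]$. Also, $p_i$ depends on $\boldsymbol z$ only through $z_1,\dots,z_{i-1}$.

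Differentiating shows that the algorithm's $\xi$ attains the supremum defining $\Psi_1$. Since $\boldsymbol v$ is parallel to $\boldsymbol a$ and $\|\boldsymbol v\|_2=q\xi\le1$, the affine function
$$
\boldsymbol w'\mapsto q(\tfrac12-B')+\langle\boldsymbol v,\boldsymbol a'\rangle
$$
lies below $\Psi_1$ and equals it at the current $\boldsymbol w$. This gives all the claims about $\boldsymbol g_t$.

It remains to prove (4). If $r=0$, both sides equal $1/2$. Let $r>0$. We claim that
$$
H(Y_i)\le H(Y_{i-1})+\eta p_i(b_i-a_iz_i).\tag{8}
$$
This is trivial if $a_i=0$. Otherwise, let $\zeta$ be a random sign with mean $b_i/a_i$, and let $Y_i(\zeta)$ be the value of $Y_i$ when $z_i=\zeta$. As a function of $z_i\in\{\pm1\}$, $H(Y_i)$ is affine with slope $-\eta a_ip_i$. Therefore
$$
H(Y_i)=\mathbb E\,H(Y_i(\zeta))+\eta p_i(b_i-a_iz_i).
$$
Hoeffding's lemma gives $\mathbb E\,e^{Y_i(\zeta)}\le e^{Y_{i-1}}$. The function $y\mapsto H(\ln y)$ is concave and non-decreasing, so Jensen's inequality proves (8).

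The equation for $\xi$ gives $Y_0=\eta(\frac12-B)+\eta^2r^2/2$. Hence, $Y_N=\eta(\frac12-\langle\boldsymbol a,\boldsymbol z\rangle)$. It also gives
$$
H(Y_0)/\eta=qr/\xi=q(\tfrac12-B+\xi r)=\Psi_1(\boldsymbol w).
$$
Since $H(y)\ge y_+$, we have $m(\boldsymbol z)\le H(Y_N)/\eta$. Summing (8) over $i$ proves (4). ∎

*Proof of Theorem 1.* Define
$$
Q=\mathbb E\sum_tq_t,\qquad P_i=\mathbb E\sum_tp_{t,i},\qquad V_i=\mathbb E\sum_tv_{t,i},\qquad S_i=2\gamma_iL+R .
$$
The gamblers lose at most their total initial money, which is 1. Lemma 2 then gives
$$
M\le1+Q/2.\tag{9}
$$

Since $\Psi_1(\boldsymbol 0)=1/2$, inequality (6) implies $\theta_{T,j}\le\sqrt{6\ell G_{T,j}}$. Apply this to the two gamblers of learner $i$, take expectations with Jensen's inequality, and use (2). We obtain
$$
\gamma_iP_i\le S_i+V_i+\sqrt{6\ell(3+P_i+V_i)},\tag{10}
$$
$$
\gamma_iP_i+Q-P_i\le S_i+V_i+\sqrt{6\ell(3+2P_i+V_i+Q)}.\tag{11}
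$$

We claim that
$$
\gamma_iQ\le S_i+V_i+5\sqrt{\ell(Q+1)}.\tag{12}
$$
This is immediate if $V_i\ge Q$, so assume $V_i<Q$.

- If $P_i\le Q$, the left side of (11) is at least $\gamma_iQ$, and its square root is at most $\sqrt{6\ell(3+4Q)}$.
- If $P_i>Q$, multiply (10) by $Q/P_i<1$ and use $(Q/P_i)^2(3+2P_i)\le3+2Q$.

In both cases (12) follows.

Next, we bound $\boldsymbol V$. For $x,d\ge0$ we have $d\,e^{-(x+d)^2/2}\le e^{-x^2/2}$. Hence, for every $x\ge0$,
$$
\|\boldsymbol v_t\|_2=\xi_te^{-\xi_t^2/2}\le xq_t+e^{-x^2/2}.
$$
Take $x=\delta\sqrt\Gamma$ and let $E=Te^{-\delta^2\Gamma/2}/\sqrt\Gamma$. The triangle inequality gives $\|\boldsymbol V\|_2/\sqrt\Gamma\le\delta Q+E$.

Multiply (12) by $\gamma_i/\Gamma$, sum over $i$, and use the Cauchy–Schwarz inequality:
$$
(1-\delta)Q\le2L+E+\frac{R+5\sqrt{\ell(Q+1)}}{\bar\gamma}.
$$
Set $A=2E+2R/\bar\gamma+1$ and $\beta=10\sqrt\ell/\bar\gamma$. Since $1/(1-\delta)\le1+2\delta\le2$,
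$$
Q+1\le2(1+2\delta)L+A+\beta\sqrt{Q+1}.
$$
The inequality $y\le c+\beta\sqrt y$ implies $y\le c+\beta\sqrt c+\beta^2$. Using also $\beta\sqrt A\le A+\beta^2/4$, we get
$$
Q+1\le2(1+2\delta)L+2A+2\beta\sqrt L+\tfrac54\beta^2 .
$$
Substituting in (9), and using $\ell/\bar\gamma^2\ge1$, proves the first statement. For the second, take $\delta=\sqrt{2\ln(T/L)/\Gamma}$. ∎

## Appendix B: Proof of Theorem 2

We use the following bounds for Stein's equation.

**Lemma 3** (Chen et al., 2011, Lemma 2.4). *Let $\chi:\mathbb R\to\mathbb R$ be 1-Lipschitz, let $\bar\chi=\mathbb E\chi(Z)$, and define*
$$
f(s)=\frac1{\varphi(s)}\int_s^\infty(\chi(x)-\bar\chi)\varphi(x)\,dx .
$$
*Then $sf(s)-f'(s)=\chi(s)-\bar\chi$, $|f'|\le1$, and $f'$ is 2-Lipschitz.*

We also use $\psi(k)+k=\psi(-k)$ and $\psi(0)<1/2$. The function $k\mapsto\psi(k)-k$ has slope in $[-2,-1]$. So, for $r>0$, there is a unique $k$ with
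$$
r(\psi(k)-k)=1-2B.\tag{13}
$$

**Lemma 4.** *If $r>0$ and $k$ solves (13), then $\Psi_0(\boldsymbol w)=r\psi(k)$.*

*Proof.* For every $\nu\in(0,1/2)$,
$$
\nu(1-2B)+rJ(\nu)\le\nu r(\psi(k)-k)+r\big((1-\nu)\psi(k)+\nu k\big)=r\psi(k).
$$
Equality holds for the $\nu$ with $k_\nu=k$. ∎

**Lemma 5.** *There is a rule with price $\Psi_2$.*

*Proof.* If $\Delta\ge1/8$, predict with a fair coin and set all $p_i=0$. Then (4) holds, because $\Psi_0\ge0$ and $32\operatorname{hub}(\Delta)\ge1/2$.

Assume $\Delta<1/8$. Then $B>0$, so $r>0$. Let $k$ solve (13). The slope bound gives $|k|\le|1-2B|/r+\psi(0)$. Since $\psi$ is 1-Lipschitz, it follows that $r\psi(\pm k)\le\Delta$. Set $D=2B/r-2k$. By (13),
$$
rD=1-r\psi(-k),\qquad r(D+k)=1-r\psi(k).
$$
In particular, $D$ and $D+k$ are positive. Define
$$
\chi(x)=\min\{(x-k)_+,D\},\qquad \lambda=\frac{D-\bar\chi}{D+k},\qquad s=\frac{B-\langle\boldsymbol a,\boldsymbol z\rangle}{r},
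$$
and let $f$ be as in Lemma 3. The rule predicts $+1$ with probability $\operatorname{clip}\big(\frac12+\frac1{rD}\sum_ia_ih_i\big)$, so that $m(\boldsymbol z)=\chi(s)/D$. Its weights are
$$
p_i=\frac1\lambda\,f\left(s+\frac{a_iz_i}{r}\right).
$$
The argument of $f$ does not depend on $z_i$.

*The weights lie in $[0,1]$.* We have $\bar\chi=\psi(k)-\psi(k+D)\le\psi(k)$, which gives $\lambda\ge1-2\Delta\ge3/4$. Also, $k+D\ge-k$, so $\bar\chi+k=\psi(-k)-\psi(k+D)\ge0$. This gives $\lambda\le1$.

Since $\chi$ is non-decreasing, $f\ge0$. For the upper bound, let $e(x)=\lambda x-\chi(x)+\bar\chi$. This function increases on $(-\infty,k]$, is non-increasing on $[k,k+D]$, vanishes at $k+D$, and increases afterwards. Thus it changes sign once, from negative to non-negative. Since $\mathbb E\,e(Z)=0$, for every $y\in\mathbb R$,
$$
\varphi(y)(\lambda-f(y))=\int_y^\infty e(x)\varphi(x)\,dx\ge0 .
$$

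*The price.* By Lemma 3,
$$
f(s+a_iz_i/r)=f(s)+f'(s)a_iz_i/r+\varepsilon_i,\qquad |\varepsilon_i|\le a_i^2/r^2 .
$$
Multiply by $b_i-a_iz_i$ and sum over $i$. Using $|b_i-a_iz_i|\le2a_i$ and $\sum_ia_ib_i\le r\|\boldsymbol b\|_2$, we get
$$
\begin{aligned}
\lambda\sum_ip_i(b_i-a_iz_i)&\ge r\big(sf(s)-f'(s)\big)-\|\boldsymbol b\|_2-2\|\boldsymbol a\|_\infty\\
&=r(\chi(s)-\bar\chi)-\|\boldsymbol b\|_2-2\|\boldsymbol a\|_\infty .
\end{aligned}
$$
Therefore
$$
m(\boldsymbol z)-\sum_ip_i(b_i-a_iz_i)\le\left[\frac{\chi(s)}D-\frac r\lambda(\chi(s)-\bar\chi)\right]+3\big(\|\boldsymbol b\|_2+\|\boldsymbol a\|_\infty\big).
$$
The bracket is affine in $\chi(s)\in[0,D]$. At $\chi(s)=D$, it equals $1-r(D+k)=r\psi(k)$. At $\chi(s)=0$, it is at most $r\psi(k)/\lambda\le r\psi(k)+3\Delta^2$. Lemma 4 now gives (4). ∎

*Proof of Theorem 2.* Fix $k$, and note that $|\psi(k)-k|\le1+2|k|$. If $\sqrt\Gamma<1+2|k|$, the claimed bound exceeds $T$ for a large enough $C$. Otherwise, set
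$$
\tau=\frac1{2+(\psi(k)-k)/\sqrt\Gamma}\in[\tfrac13,1],\qquad a_i=\frac{\tau\gamma_i}{\Gamma},\qquad b_i=\gamma_ia_i .
$$
Then $B=\tau$, $r=\tau/\sqrt\Gamma$, and $k$ solves (13). By Lemma 4,
$$
T\Psi_0(\boldsymbol w)+2BL=L+\frac{\tau}{\sqrt\Gamma}\big((T-L)\psi(k)+Lk\big).
$$
Both $|\tau-\frac12|$ and $\Delta$ are $O((1+|k|)/\sqrt\Gamma)$. Moreover,
$$
\|\boldsymbol a\|_\infty\le\frac1\Gamma,\qquad \|\boldsymbol b\|_2\le\frac{\max_i\gamma_i}{\sqrt\Gamma},\qquad \|\boldsymbol a\|_1\le\frac1{\bar\gamma}.
$$
Since $\Lambda$ and $\Psi_2(\boldsymbol 0)$ are universal constants, substituting in (7) proves the theorem. ∎

## Appendix C: Proofs of Theorems 3 and 4

We first show how to turn a distribution for one round into a hard instance. Let $(u,\boldsymbol\mu)\in\{\pm1\}\times[-1,1]^N$ be random with finite support. Given $(u,\boldsymbol\mu)$, let $z_1,\dots,z_N$ be independent signs with means $\mu_i$. Here $u$ records whether the hypothesis is correct, and $z_i$ whether learner $i$ is correct.

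**Lemma 6.** *Suppose that $\Pr(u=-1)=\nu$, and that the law of $\boldsymbol z$ dominates a measure of total mass $2m$ that is invariant under $\boldsymbol z\mapsto-\boldsymbol z$. For every booster and every $T$, each condition below gives an instance with advantages $\gamma_i$ and $|L-\nu T|\le\sqrt{T\ln(2T)}$.*

*(a) If $\mathbb E[\gamma_iu-\mu_i\mid\boldsymbol\mu]=0$ for all $i$, then $R\le2+\sqrt{8T\ln(NT)}$ and $M\ge mT-2$.*

*(b) If $\mathbb E[\gamma_iu-\mu_i\mid\boldsymbol\mu_{-i}]=0$ for all $i$, then $R\le4T^{3/4}$ and $M\ge mT-6NT^{3/4}$.*

*Proof.* Let the domain be $\{1,\dots,T\}$, with $x_t=t$. Draw independent copies $(u_t,\boldsymbol\mu_t)$ and independent uniform signs $y_t$. Set $\mathcal H=\{h\}$, with $h(t)=y_tu_t$. Learner $i$ stores $h$ and the table $\kappa_i(t)=y_t\mu_{t,i}$.

*Part (a).* On input $x$, learner $i$ predicts a fresh random sign with mean $\kappa_i(x)$. After receiving a label $\tilde y$, it adds $\tilde y(\gamma_ih(x)-\kappa_i(x))$ to a counter that starts at zero. Once the counter exceeds $K=\sqrt{8T\ln(NT)}$, the learner *switches*: it freezes the counter and predicts with mean $\gamma_ih(x)$ from then on.

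For every fixed table and every legal adversary, the expected shortfall in the weak learning condition equals the expected final counter. This is at most $K+2$, so the learners are valid.

Now run the booster on the random instance, with switching disabled. Each counter is a martingale by the assumption in (a), and its increments are bounded by 2. By the maximal form of Azuma's inequality and a union bound, some counter exceeds $K$ with probability at most $1/T$. Outside this event, the runs with and without switching coincide.

With switching disabled, the votes in round $t$ are $y_t\boldsymbol z$, where $y_t$ and $\boldsymbol z$ are independent of each other and of the past. If $P$ is the law of $\boldsymbol z$, any prediction errs with probability at least
$$
\frac12\sum_{\boldsymbol z}\min\{P(\boldsymbol z),P(-\boldsymbol z)\}\ge m .
$$
So the average of $M$ over the random instance is at least $mT-1$.

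By Hoeffding's inequality, $|L-\nu T|>\sqrt{T\ln(2T)}$ has probability at most $1/(2T^2)$. Such instances contribute at most 1 to the average. One of the remaining instances therefore has $M\ge mT-2$.

*Part (b).* We modify the learners so that the counter is updated only when the vote reveals nothing about the table. Before switching, each learner privately *audits* each round with probability $\alpha=T^{-1/4}$. In an audited round, it predicts with a fair coin and adds $\tilde y(\gamma_ih(x)-\kappa_i(x))/\alpha$ to its counter. In other rounds, it predicts as before and leaves the counter unchanged. The threshold is now $K=T^{3/4}$.

A legal adversary chooses its example independently of the current audit. So the expected counter equals the expected sum of $\tilde y(\gamma_ih(x)-\kappa_i(x))$ over all the rounds before the switch. The audits add at most $\alpha T$ to the shortfall. Hence, we can take $R=K+2/\alpha+\alpha T\le4T^{3/4}$.

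Again run the booster with switching disabled. When learner $i$ audits, the label it receives is a function of the past, $y_t$, $\boldsymbol\mu_{t,-i}$, and independent randomness. By the assumption in (b), its counter is a martingale. Its increments have second moment at most $4/\alpha$. By Kolmogorov's maximal inequality, some counter exceeds $K$ with probability at most
$$
\frac{4NT}{\alpha K^2}=4NT^{-1/4}.
$$
In a round without audits, the booster errs with probability at least $m$, as above. The expected number of rounds with an audit is at most $N\alpha T$. So the average of $M$ is at least $mT-5NT^{3/4}$. We select an instance as in part (a). ∎

*Proof of Theorem 3.* Set
$$
\delta=\min\left\{1,\ \tfrac14\sqrt{\ln(1/\nu)/\Gamma}\right\},\qquad m=\frac{\nu}{1-\delta/4}\le\frac{4\nu}3 .
$$
Let $\omega$ take the values $1$, $1-2\delta$, and $-(1-\delta)$ with probabilities $1-\frac54m$, $\frac14m$, and $m$. Set $\mu_i=\gamma_i\omega$, and let $u$ have conditional mean $\omega$. The condition of Lemma 6(a) holds, and
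$$
\Pr(u=-1)=\frac{m\delta}4+m\left(1-\frac\delta2\right)=\nu .
$$

Write $P_\omega(\boldsymbol z)=\prod_i(1+\omega\gamma_iz_i)/2$. Since $\gamma_i\le1/2$, the second derivative of $\omega\mapsto\ln P_\omega(\boldsymbol z)$ is at least $-4\Gamma$ on $[-1,1]$. Hence, $\sqrt{P_1P_{1-2\delta}}\ge e^{-2\delta^2\Gamma}P_{1-\delta}$ pointwise. By the AM–GM inequality,
$$
\left(1-\tfrac54m\right)P_1+\tfrac14mP_{1-2\delta}\ge\sqrt{m\left(1-\tfrac54m\right)}\,e^{-2\delta^2\Gamma}P_{1-\delta}\ge mP_{1-\delta}.
$$
The last step holds because, for $\nu\le1/4$,
$$
\frac1m-\frac54\ge\frac7{16\nu}\ge\nu^{-1/4}\ge e^{4\delta^2\Gamma}.
$$

The law of $\boldsymbol z$ therefore dominates the symmetric measure $m(P_{1-\delta}+P_{-(1-\delta)})$. Lemma 6(a) and $m\ge\nu(1+\delta/4)$ give the bound. If the advantages are equal, so are the tables, and all the learners run the same algorithm. ∎

*Proof of Theorem 4.* Let $n=N+1$, and let $P$ be the law of $n$ independent signs with mean $\gamma$. For $k\in\mathbb R$, define
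$$
S(\boldsymbol z)=\frac1{\sqrt n}\sum_{j=1}^n(z_j-\gamma),\qquad A(\boldsymbol z)=\min\left\{1,e^{-\gamma\sqrt n\,(S(\boldsymbol z)+k)}\right\},\qquad \bar A=\mathbb E_PA .
$$
Draw $(z_1,\dots,z_n)$ from the exchangeable law
$$
P'(\boldsymbol z)=\frac{P(\boldsymbol z)+A(-\boldsymbol z)P(-\boldsymbol z)}{1+\bar A}.
$$
Since $A\le1$, this law dominates the symmetric measure
$$
\frac{A(\boldsymbol z)P(\boldsymbol z)+A(-\boldsymbol z)P(-\boldsymbol z)}{1+\bar A},
$$
whose mass is $2m$ with $m=\bar A/(1+\bar A)$. The domination persists after we drop $z_n$.

Changing one coordinate from $-1$ to $+1$ multiplies $A$ by a factor in $[e^{-2\gamma},1]$, and $e^{-2\gamma}\ge\frac{1-\gamma}{1+\gamma}$. So, under the measure $AP$, the conditional mean of each coordinate given the others lies in $[0,\gamma]$. Under $P'$, it therefore lies in $[-\gamma,\gamma]$. We can thus set $\boldsymbol\mu=(z_1,\dots,z_N)$ and choose a sign $u$ with
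$$
\gamma\,\mathbb E[u\mid\boldsymbol\mu]=\mathbb E_{P'}[z_n\mid z_1,\dots,z_N].
$$
By exchangeability,
$$
\mathbb E[\gamma u\mid\boldsymbol\mu_{-i}]=\mathbb E[z_n\mid\boldsymbol\mu_{-i}]=\mathbb E[\mu_i\mid\boldsymbol\mu_{-i}],
$$
which is the condition of Lemma 6(b).

We now compute the error rate of the hypothesis. Exchangeability also gives
$$
\gamma\,\mathbb Eu=\mathbb E_{P'}z_n=\frac{\gamma-\gamma\bar A-\mathbb E_P[SA]/\sqrt n}{1+\bar A}.
$$
Hence,
$$
m-\Pr(u=-1)=\frac{-\mathbb E_P[SA]}{2\gamma\sqrt n\,(1+\bar A)}.\tag{14}
$$

Let $\gamma\to0$ and $\gamma^2N\to\infty$. Under $P$, the variable $S$ converges in law to $Z$ and has second moment at most 1. As a function of $S$, the factor $A$ converges to $\mathbf 1\{S\le-k\}$, uniformly outside every neighborhood of $-k$. Therefore
$$
\bar A\to\bar\Phi(k),\qquad \mathbb E_P[SA]\to-\varphi(k).
$$
The same limits hold if the parameter varies and converges to $k$.

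By (14), $\Pr(u=-1)$ is continuous in $k$ and converges to the strictly decreasing function $\bar\Phi(k)/(1+\bar\Phi(k))$. This function equals $\nu$ at $k_\nu$. By the intermediate value theorem, we can eventually choose parameters converging to $k_\nu$ for which $\Pr(u=-1)=\nu$ exactly. For these parameters, (14) gives
$$
m-\nu=(1+o(1))\,\frac{(1-\nu)\varphi(k_\nu)}{2\gamma\sqrt N}=(1+o(1))\,\frac{J(\nu)}{2\gamma\sqrt N}.
$$
Lemma 6(b) completes the proof. ∎
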